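# The Price of Unknown Prediction Accuracy in Unpredictable Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unpredictable control adds a random input to a linear system so that an attacker rarely predicts the next output to within a radius $\alpha$. The designer does not know $\alpha$. We ask how close one noise distribution can come, at all radii at once, to the best distribution for each radius. The setting is one-step prediction of $m$ fully actuated outputs by an attacker who knows the state. Each output has a variance budget, and the noise components may be dependent. For the worst budgets, the smallest achievable ratio of prediction probabilities is $\exp((c_*+o(1))m^{1/3})$ as $m\to\infty$. Here $c_*=\omega/9^{1/3}\approx1.124$, and $-\omega$ is the first zero of the Airy function. Geometrically decreasing budgets force this loss. A single distribution, rescaled coordinatewise, achieves the bound for all budgets. When the variance budgets lie within a factor of two, the worst ratio is $\exp(\Theta(m^{1/5}))$. When they are equal, it is at most polynomial.

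## 1 Introduction

A cyber-physical system whose next output can be predicted is exposed to interception. Qu, He, Li and Duan [1] protect a linear system by adding a random control input of bounded covariance. They measure the protection by the probability that the best prediction falls within distance $\alpha$ of the output. This paper determines how far such a design can be improved when $\alpha$ is unknown.

### 1.1 Motivations and Challenges

The unknown accuracy of the adversary is the first difficulty named in [1]. However, the analytic design there, a uniform distribution on a box, is proposed for a small radius, and the numerical design takes the radius as an input. A controller must commit to one distribution before it meets the attacker. Hence we ask: *can one distribution be nearly optimal against every radius, and if not, how much must be lost?*

Mixing the optimal designs for different radii does not solve the problem, since the attacker profits from every component tuned to a wrong radius. Exponential rates do not solve it either, since the loss turns out to be superpolynomial but subexponential in $m$.

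### 1.2 Key Idea and Contributions

Order the outputs by decreasing variance and normalize the noise to $Z_1,\dots,Z_m$. An attacker with a given radius has to guess only an initial segment $Z_1,\dots,Z_k$, which we call a prefix. Each prefix should therefore be nearly uniform on a ball. This confines the random walk $\sum_{i\le k}(Z_i^2-1)$. Confining it to a width $b$ costs about $m/b^2$ in entropy, and the two losses balance at $b\asymp m^{1/3}$.

The contributions are as follows.

- We find, with the sharp leading constant, how large the min-entropies of all prefixes of a unit-variance sequence can be simultaneously (Theorem 1).
- We deduce that the worst-case price of an unknown radius is $\exp((c_*+o(1))m^{1/3})$ (Theorem 2). Noise with independent coordinates, such as the box, Gaussian or Laplace distribution, pays $\exp(\Omega(m))$.
- We show that variances within a factor of two already force a price $\exp(\Theta(m^{1/5}))$ in the worst case (Theorem 3).

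### 1.3 Related Works

**Prediction probability at one radius.** The probability metric appears in [1–3]. In one dimension, minimizing it under a variance constraint is the subject of Lévy's concentration–variance inequality; see [4]. As $\alpha\to0$ one minimizes the maximal density, and the classical extremizer is uniform on an ellipsoid; see [5, Section III]. Our benchmark for a known radius uses Gaussian reverse water-filling [6]. The statistic $J_\lambda$ below is the centered tilted information of [7].

**Several radii.** The closest analogue is the successive refinability of Gaussian sources [8], which says that serving several accuracies costs no rate to first order. We know of no earlier lower bound for minimizing prediction probability at all radii simultaneously.

**Confined random walks.** The Airy function governs positive walks with an area penalty, through the Ferrari–Spohn diffusion [9, 10]. Balances of order $m^{1/3}$ occur for branching random walks [11, 12]. We borrow these tools. The exponent $1/5$ reflects the small-ball behaviour of integrated Brownian motion [13], and its upper bound uses the link between small balls and quantization [14].

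### 1.4 Organization

Section 2 formulates the problem and Section 3 gives the results. Section 4 relates them to existing controllers, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

### 2.1 Control and Prediction Models

Consider
$$x(t+1)=Ax(t)+B(u(t)+u_e(t)),\qquad y(t)=Cx(t)\in\mathbb R^m,$$
where $u_e$ is the random input. Assume that $m\ge2$, that $CB$ has rank $m$, and that the attacker knows $x(t)$ (condition $\mathrm C_1$ of [1]). The one-step prediction error is $\theta-c$. Here $\theta=CBu_e$, and the attacker's guess of the input determines an arbitrary offset $c\in\mathbb R^m$. The best prediction succeeds with probability
$$Q_\theta(\alpha)=\sup_c\mathbb P(\|\theta-c\|\le\alpha).$$

As in problem $\mathrm P_2$ and Algorithm 1 of [1], we design $\theta$ directly and set $u_e=(CB)^\dagger\theta$. Independence of the components is not imposed.

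Fix $\sigma_1\ge\dots\ge\sigma_m>0$. Call $\theta$ *admissible* if $\mathbb E\theta_i^2\le\sigma_i^2$ for all $i$. Call it *regular* if it has a density invariant under sign changes of the coordinates.

Every design and comparison distribution below is regular. It therefore has diagonal covariance and meets the symmetry and covariance constraints of $\mathrm P_2$. The lower bounds use only admissibility. Thus the results also hold with the feasible set of $\mathrm P_2$.

### 2.2 Problem of Interest

**Definition 1** (Price of unknown accuracy). With infima over admissible $\theta$, let
$$V(\alpha)=\inf_\theta Q_\theta(\alpha),\qquad \rho(\theta)=\sup_{\alpha>0}\frac{Q_\theta(\alpha)}{V(\alpha)},\qquad \rho^*(\sigma)=\inf_\theta\rho(\theta).$$

The goal is to determine $\rho^*(\sigma)$.

### 2.3 Notation

Logarithms are natural. Constants in $\lesssim$ and $O(\cdot)$ are absolute unless a dependence is indicated. Let $\gamma$ be standard Gaussian measure, with density $\gamma_k$ on $\mathbb R^k$. Put
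$$\eta_i=\frac{z_i^2-1}{2},\qquad S_k=\sum_{i\le k}\eta_i,\qquad\text{so that}\qquad \gamma_k=(2\pi e)^{-k/2}e^{-S_k}.\tag{1}$$
Under $\gamma$, the $\eta_i$ are independent with mean $0$ and variance $1/2$.

For $0<\lambda\le\sigma_1^2$, define
$$w_i=\min\Big(1,\frac{\sigma_i^2}{\lambda}\Big),\quad \alpha_\lambda^2=\lambda\sum_iw_i,\quad R_\lambda=\frac12\sum_i\log^+\frac{\sigma_i^2}{\lambda},\quad J_\lambda=\sum_iw_i\eta_i.$$
The map $\lambda\mapsto\alpha_\lambda$ is an increasing bijection onto $(0,\|\sigma\|]$. Markov's inequality gives
$$Q_\theta(\alpha_\lambda)\le e^{\sum_iw_i/2}\sup_c\mathbb E\,e^{-\|\theta-c\|^2/(2\lambda)}.\tag{2}$$

## 3 Unpredictable Control for All Radii

### 3.1 Benchmark for a Known Radius

Let the first $l$ coordinates be uniform on the ellipsoid with semi-axes $\sqrt{l+2}\,\sigma_i$, and let the others be independent Gaussians of variances $\sigma_i^2$. This distribution is admissible. Writing $\mathcal B_l$ for the unit ball of $\mathbb R^l$ and using Stirling's formula,
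$$V(\alpha)\le\frac{\alpha^l}{(l+2)^{l/2}\sigma_1\cdots\sigma_l}\lesssim\sqrt m\,(2\pi e)^{-l/2}\,\frac{\operatorname{vol}(\alpha\mathcal B_l)}{\sigma_1\cdots\sigma_l}.\tag{3}$$
Take $l=m$ and let $\alpha\to0$. If $\rho(\theta)<\infty$, then $(\theta_i/\sigma_i)_i$ has a density $p$ with
$$\|p\|_\infty\lesssim\sqrt m\,\rho(\theta)\,(2\pi e)^{-m/2}.\tag{4}$$

**Remark 1.** A scalar density of variance at most one has supremum at least $12^{-1/2}$. By (4), every admissible $\theta$ with independent coordinates has $\rho(\theta)\gtrsim m^{-1/2}(\pi e/6)^{m/2}$.

**Proposition 1.** *Let $\mathcal A\subset\mathbb R^m$ be invariant under sign changes, with $\gamma(\mathcal A)>0$. Let $Z\sim\gamma(\cdot\mid\mathcal A)$, $v_i=\mathbb EZ_i^2$ and $\theta_i=\sigma_iZ_i/\sqrt{v_i}$. Then $\theta$ is regular and admissible, and for every $\lambda\in(0,\sigma_1^2]$,*
$$Q_\theta(\alpha_\lambda)\le\gamma(\mathcal A)^{-1}\exp\Big(\sup_{\mathcal A}J_\lambda-\inf_{\mathcal A}J_\lambda-R_\lambda\Big).$$

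*Proof.* Put $M=\gamma(\mathcal A)^{-1}\exp(-\inf_{\mathcal A}J_\lambda)$. The density of $Z$ is at most
$$M\gamma_me^{J_\lambda}=M\prod_i(2\pi)^{-1/2}e^{-w_i/2}e^{-(1-w_i)z_i^2/2}.$$
Insert this in (2). The resulting Gaussian integrals are largest at $c=0$, so
$$Q_\theta(\alpha_\lambda)\le M\prod_i\Big(1-w_i+\frac{\sigma_i^2}{\lambda v_i}\Big)^{-1/2}.$$
If $w_i=1$, the $i$th factor equals $v_i^{1/2}\sqrt\lambda/\sigma_i$. Otherwise it is at most $v_i^{w_i/2}$, by the weighted AM–GM inequality. Finally, $\prod_iv_i^{w_i/2}\le\exp\mathbb EJ_\lambda(Z)\le\exp\sup_{\mathcal A}J_\lambda$. ∎

We need the benchmark only up to polynomial factors.

**Proposition 2.** *For $0<\lambda\le\sigma_1^2$, we have $m^{-2}e^{-R_\lambda}\lesssim V(\alpha_\lambda)\lesssim\sqrt m\,e^{-R_\lambda}$.*

*Proof.* See Appendix A. ∎

In particular, $V(\alpha)\gtrsim m^{-2}$ for $\alpha\ge\|\sigma\|$. Hence, for $K\ge1$,
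$$Q_\theta(\alpha_\lambda)\le Ke^{-R_\lambda}\ \text{ for all }\lambda\quad\Longrightarrow\quad\rho(\theta)\lesssim m^2K.\tag{5}$$

### 3.2 Optimal Distribution for All Prefixes

**Definition 2** (Deficit). Let $Z$ have a density on $\mathbb R^m$, and let $p_k$ be the density of $Z_{1:k}=(Z_1,\dots,Z_k)$. The *deficit* of $Z$ is
$$\max_{1\le k\le m}\log\big((2\pi e)^{k/2}\|p_k\|_\infty\big).$$
Let $\beta_m$ be the infimum of the deficit subject to $\mathbb EZ_i^2\le1$ for all $i$.

For any single $k$, a uniform distribution on a ball makes the $k$th term $O(\log m)$. This cannot be done for all $k$ together.

**Theorem 1.** *Let $-\omega=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$, and let $c_*=\omega/9^{1/3}$. As $m\to\infty$,*
$$\beta_m=(c_*+o(1))\,m^{1/3}.$$

*Proof.* See Appendix B. ∎

### 3.3 Optimal Distribution for All Radii

Controlling the prefixes controls every radius, whatever the budgets are.

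**Proposition 3.** *If $Z$ has deficit at most $b$ and $\theta_i=\sigma_iZ_i$, then $Q_\theta(\alpha_\lambda)\le e^{b-R_\lambda}$ for all $\lambda\in(0,\sigma_1^2]$.*

*Proof.* Put $t_i=\max(1,\sigma_i^2/\lambda)$, $w_{m+1}=0$ and $\pi_k=w_k-w_{k+1}$. The $\pi_k$ are nonnegative and sum to one. With $y_i=c_i/\sigma_i$,
$$\frac{\|\theta-c\|^2}{\lambda}=\sum_k\pi_k\sum_{i\le k}t_i(Z_i-y_i)^2.$$
Hölder's inequality and the bounds on $p_k$ give
$$\mathbb E\,e^{-\|\theta-c\|^2/(2\lambda)}\le\prod_k\Big(e^{b-k/2}\prod_{i\le k}t_i^{-1/2}\Big)^{\pi_k}=e^{b-\sum_iw_i/2}\prod_it_i^{-w_i/2}.$$
Since $t_i^{w_i}=t_i$, the last product is $e^{-R_\lambda}$. Now apply (2). ∎

Let $\nu(\sigma)$ be the largest number of indices $i$ for which $\sigma_i$ lies in one interval of the form $[t,2t]$.

**Theorem 2.** *For every $m\ge2$ and every $\sigma$,*
$$\beta_m-O\big(\nu(\sigma)\log^2m\big)\le\log\rho^*(\sigma)\le\beta_m+O(\log m).$$
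*The upper bound is achieved by $\theta_i=\sigma_iZ_i$, where $Z$ is regular, has unit variances and depends only on $m$. Consequently,*
$$\sup_\sigma\log\rho^*(\sigma)=(c_*+o(1))\,m^{1/3}.$$
*The same asymptotic holds for $\log\rho^*(\sigma)$ whenever $\nu(\sigma)=o(m^{1/3}/\log^2m)$, for example when $\sigma_i=q^i$ with fixed $q\in(0,1)$.*

*Proof.* See Appendix C. ∎

### 3.4 Comparable Budgets

A superpolynomial loss does not require widely separated variances.

**Theorem 3.**

(a) *If $\sigma_1=\sigma_m$, then $\rho^*(\sigma)\lesssim m^{5/2}$.*

(b) *If $\sigma_1^2\le2\sigma_m^2$, then $\log\rho^*(\sigma)\lesssim m^{1/5}$.*

(c) *If $\sigma_i^2=2-(i-1)/m$ and $m$ is sufficiently large, then $\log\rho^*(\sigma)\gtrsim m^{1/5}$.*

*Proof.* See Appendix D. ∎

## 4 Relation to Existing Control Frameworks

The extra quadratic costs for LQR and cooperative control in [1, Section 4] depend on the noise only through its covariance. Independent draws from the design of Theorem 2 therefore have the same quadratic cost as Gaussian noise with covariance $\operatorname{diag}(\sigma_i^2)$. Hard input constraints are not treated here.

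Changing the distribution over time does not avoid the lower bounds. Suppose an arbitrary sequence $\theta(t)$ meets the budgets on average over a finite horizon. Then its value $\bar\theta$ at an independent, uniformly random time is admissible. An attacker who knows the state and the nominal input can use a constant offset. The supremum of the expected fraction of successful predictions over such offsets is $Q_{\bar\theta}(\alpha)$.

## 5 Conclusion

In the worst case, not knowing the attacker's accuracy costs a factor $\exp((c_*+o(1))m^{1/3})$ in one-step prediction probability. The cost is $\exp(\Theta(m^{1/5}))$ for the worst variances within a factor of two. These results are asymptotic and do not identify the best design for small $m$. The leading constant in the $m^{1/5}$ law remains open.

## Appendix A. Proof of Proposition 2

**Upper bound.** By Chebyshev's inequality, $\gamma(|J_\lambda|\le\sqrt m)\ge1/2$. Hence some unit interval $I$ has $\gamma(J_\lambda\in I)\gtrsim m^{-1/2}$. Apply Proposition 1 to $\mathcal A=\{J_\lambda\in I\}$.

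**Lower bound.** Let $\Lambda\succeq I$ be diagonal. We construct a random guess $Y$ such that
$$\mathbb P(\|\Lambda u-Y\|\le1)\gtrsim\frac{1-\|u\|^2}{\det\Lambda}\qquad\text{for all }u\in\mathbb R^m.\tag{6}$$
If $\Lambda=I$, take $Y=0$. Otherwise, let $G$ be standard Gaussian and put
$$Y_t=\sqrt t\,(\Lambda^2-I)^{1/2}G,\qquad H=(I-\Lambda^{-2})^{1/2}G,\qquad \zeta_t=\Lambda^{-1}u+\sqrt t\,H.$$
We may assume $\|u\|<1$. Completing the square in each coordinate gives
$$\det\Lambda\cdot\mathbb P(\|\Lambda u-Y_t\|\le1)=\mathbb E\big[e^{(\|\zeta_t\|^2-\|u\|^2)/(2t)};\ \|\zeta_t\|\le1\big]\ge\mathbb P(\|u\|\le\|\zeta_t\|\le1).$$

Pair $H$ with $-H$, as in Newton's shell theorem. For $s\ge\|u\|^2$, the equation $\|\Lambda^{-1}u+\tau H\|^2=s$ has roots $\tau_-\le0\le\tau_+$. By Vieta's formulas, $\tau_-^2+\tau_+^2$ is affine in $s$ with slope $2/\|H\|^2$. The two sets $\{t>0:\|u\|\le\|\zeta_t\|\le1\}$, for $H$ and for $-H$, therefore have total length $2(1-\|u\|^2)/\|H\|^2$. Both lie in $[0,4/\|H\|^2]$.

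Let $K=\mathbb E\|H\|^2$, so that $\mathbb E\|H\|^4\le3K^2$. The Paley–Zygmund and Markov inequalities give
$$\mathbb P(K/2\le\|H\|^2\le24K)\ge\tfrac1{12}-\tfrac1{24}.$$
Taking $Y=Y_t$ with $t$ independent and uniform on $[0,8/K]$ proves (6).

Rescaling (6) and averaging over $\theta$ yields
$$Q_\theta(\alpha)\gtrsim\frac{1-\alpha^{-2}\,\mathbb E\|\Lambda^{-1}\theta\|^2}{\det\Lambda}.$$
Choose $\mu=\lambda m/(m+1)$ and $\Lambda_{ii}=\max(1,\sigma_i/\sqrt\mu)$. Then
$$\mathbb E\|\Lambda^{-1}\theta\|^2\le\alpha_\mu^2\le\alpha_\lambda^2-\frac{\lambda}{m+1},\qquad \alpha_\lambda^2\le m\lambda,\qquad \det\Lambda\le e^{R_\lambda+1/2}.$$
The lower bound follows. ∎

## Appendix B. Proof of Theorem 1

Put $\kappa=\omega^3/27$, so that $c_*^3=3\kappa$. Recall that $\operatorname{Ai}''(t)=t\operatorname{Ai}(t)$ and that $\operatorname{Ai}>0$ on $(-\omega,\infty)$.

### B.1 Two Estimates for the Walk

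**Lemma 1.** *For each $\omega'\in(0,\omega)$ there are $s_0$ and $K_0$ with the following property. For all $s\ge s_0$, $y\ge0$ and $n\ge1$, the walk $Y_j=y+S_j$ satisfies*
$$\mathbb E_\gamma\Big[\exp\Big(-\frac1{4s^3}\sum_{j=0}^{n-1}Y_j\Big)\mathbf 1\{Y_0,\dots,Y_n\ge0\}\Big]\le K_0\,e^{-\omega'n/(4s^2)}.\tag{7}$$

*Proof.* Let $\epsilon=(\omega-\omega')/3$ and $f(t)=\operatorname{Ai}(t-\omega+\epsilon)$. Choose $\delta>0$ with $\delta\omega\le\epsilon\min_{[0,\omega]}f$, and put $\psi=f+\delta$ on $[0,\infty)$. There
$$(t-\omega+2\epsilon)\psi-\psi''=\epsilon f+\delta(t-\omega+2\epsilon)\ge0.$$
Extend $\psi$ to a nonnegative function on $\mathbb R$ with bounded third derivative. For $t\ge0$ and large $s$, Taylor's formula and $\psi(t)\ge\delta$ give
$$\mathbb E_\gamma\psi(t+\eta_1/s)\le\psi(t)+\frac{\psi''(t)}{4s^2}+O_\epsilon(s^{-3})\le\psi(t)\exp\frac{t-\omega'}{4s^2}.$$
Hence
$$\psi(Y_j/s)\exp\Big(\frac{\omega'j}{4s^2}-\frac1{4s^3}\sum_{i<j}Y_i\Big)\mathbf 1\{Y_0,\dots,Y_j\ge0\}$$
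is a supermartingale. This proves (7) with $K_0=\sup_{[0,\infty)}\psi/\delta$. ∎

**Lemma 2.** *For each $\epsilon\in(0,1/2)$ there is $T>0$ such that, for all large $s$ and $n=\lceil Ts^2\rceil$, each of the two events*
$$\mathcal A_s^\pm=\Big\{\min_{j\le n}S_j>-\epsilon s,\quad \frac1n\sum_{j=1}^nS_j<s,\quad 0<\pm S_n<\epsilon s\Big\}$$
*has $\gamma$-probability at least $e^{-(\kappa+\epsilon)T}$.*

*Proof.* Let $X$ be Brownian motion with variance $1/2$ per unit time, started at $\epsilon$. Write $\bar X$ for its average over $[0,T]$. Put $a=2\omega/3$ and $\phi(x)=\operatorname{Ai}(ax-\omega)$. The weight
$$\frac{\phi(X_T)}{\phi(\epsilon)}\exp\Big(\frac{a^2T}{4}(\omega-a\bar X)\Big)\mathbf 1\{X>0\text{ on }[0,T]\}\tag{8}$$
turns $X$ into the Ferrari–Spohn diffusion [9, 10]. This is a positive recurrent diffusion on $(0,\infty)$ with stationary density proportional to $\phi^2$.

Its stationary mean is $1$. Indeed, the Airy equation gives
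$$\int_{-\omega}^\infty\operatorname{Ai}(t)^2dt=\operatorname{Ai}'(-\omega)^2,\qquad \int_{-\omega}^\infty t\operatorname{Ai}(t)^2dt=-\frac\omega3\operatorname{Ai}'(-\omega)^2.$$

For a positive recurrent one-dimensional diffusion, time averages converge to stationary means, and the law at time $T$ converges to the stationary law [15, Chapter 23]. Fix $\delta\in(0,\epsilon)$ with $a^3\delta/4<\epsilon$. Under the weighted law, the probability of
$$\{X>0\text{ on }[0,T],\quad |\bar X-1|<\delta,\quad 0<\pm(X_T-\epsilon)<\epsilon\}$$
therefore has a positive limit as $T\to\infty$.

Since $a^2(\omega-a)/4=\kappa$, the weight (8) on this event is $O_\epsilon(e^{(\kappa+a^3\delta/4)T})$. So its Brownian probability exceeds $e^{-(\kappa+\epsilon)T}$ for some large $T$. Fix this $T$. The event is open in $C[0,T]$, and on it $\bar X-\epsilon<1$. Donsker's theorem, under which the walk divided by $s$ converges to $X-\epsilon$, completes the proof. ∎

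### B.2 Lower Bound

Fix $0<\kappa''<\kappa'<\kappa$. Choose $\omega'<\omega$ with $\omega'^3/27>\kappa'$. Then choose $T$ so large that
$$T\omega'^3/27-\log(2K_0)-1\ge h:=\kappa'T.$$
Let $m$ be large. Suppose that $Z$ has $\mathbb EZ_i^2\le1$ for all $i$ and deficit at most $b=(3\kappa''m)^{1/3}$. We derive a contradiction.

Evaluate $S_k$ at $Z$, and define
$$\ell_k=\log\frac{p_k}{\gamma_k}(Z_{1:k}),\qquad D_k=\mathbb E\ell_k,\qquad U_k=b+S_k-\ell_k,$$
with $\ell_0=0$. By (1), $U_k\ge0$ almost surely. Since $\mathbb ES_k\le0$, the relative entropies satisfy $0\le D_k\le b$. Put $x=2\log m$.

*Claim.* If $u\ge b+x+1-D_k$, $n=\lceil Tu^2\rceil$ and $k+n\le m$, then $D_{k+n}\ge D_k+h$.

To prove the claim, consider for $0\le j\le n$
$$Y_j=U_k+x+S_{k+j}-S_k=U_{k+j}+x+\ell_{k+j}-\ell_k.$$
Since $\mathbb Ee^{-(\ell_{k+j}-\ell_k)}\le1$, the second expression gives $\mathbb Ee^{-Y_j}\le m^{-2}$. The first gives $\mathbb EY_j\le b+x-D_k$. Therefore
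$$\mathbb P\big(\min_{j\le n}Y_j<0\big)\le1/m,\qquad \mathbb EY_j^+\le u.\tag{9}$$

Take $s=3u/(2\omega')$. As $u\ge x$, we have $s\ge s_0$ for large $m$. Let $F$ be the integrand in (7), with $y=U_k+x$, and let $\Theta$ be the right side of (7). Note that $|\log\Theta|$ is bounded independently of $m$.

Apply the entropy inequality $D(P\|\gamma)\ge\mathbb E_Pg-\log\mathbb E_\gamma e^g$ to the conditional law of $Z_{k+1:k+n}$ given $Z_{1:k}$, with $g=\log(F+\Theta)$. The chain rule, (7) and (9) give
$$\begin{aligned}D_{k+n}-D_k&\ge\mathbb E\log(F+\Theta)-\log(2\Theta)\\&\ge-\frac{nu}{4s^3}-\frac{|\log\Theta|}{m}+\frac{\omega'n}{4s^2}-\log(2K_0)\\&\ge\frac{n\omega'^3}{27u^2}-\log(2K_0)-1\ \ge\ h.\end{aligned}$$
This proves the claim.

Now set $k_0=0$, and for $0\le j\le\lfloor b/h\rfloor$ put
$$u_j=b+x+1-jh,\qquad k_{j+1}=k_j+\lceil Tu_j^2\rceil.$$
These blocks have total length
$$(1+o(1))\frac{Tb^3}{3h}=(1+o(1))\frac{\kappa''}{\kappa'}\,m<m.$$
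By induction, the claim gives $D_{k_j}\ge jh$. At the end of the last block this exceeds $b$, a contradiction. Letting $\kappa''\uparrow\kappa$ yields $\liminf\beta_m/m^{1/3}\ge c_*$.

### B.3 Upper Bound

Fix $\epsilon\in(0,1/2)$, take $T$ from Lemma 2, and put
$$h=(\kappa+\epsilon)T,\qquad b^3=\frac{3(\kappa+\epsilon)m}{1-\epsilon},\qquad s_j=b-jh.$$
Throughout, $m$ is large in terms of $\epsilon$.

*Step 1: blocks.* For each $j\ge1$ with $s_j\ge\epsilon b$, form a block of length $\lceil Ts_j^2\rceil\le Tb^2$. The total length is
$$(1+o(1))\frac{(1-\epsilon^3)Tb^3}{3h}>m.$$
Generate a sequence $Z'$ block by block, and let $S'$ be its walk. Draw block $j$ from $\gamma$ conditioned on $\mathcal A_{s_j}^+$ if $S'$ is currently negative, and on $\mathcal A_{s_j}^-$ otherwise. Then $|S'|\le\epsilon b$ at the ends of blocks. It follows that:

- $S'_k\ge-2\epsilon b$ for all $k$;
- the average of $S'$ over block $j$ is at most $s_j+\epsilon b$.

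By Lemma 2, if $k$ lies in block $j$, the density of $Z'_{1:k}$ is at most $e^{jh}\gamma_k$.

*Step 2: a random delay.* This step turns the bounds on block averages into a bound on each mean. Let $N=\lceil Tb^2/\epsilon\rceil$. Draw $Z''\in\mathbb R^N$ from $\gamma$ conditioned on $\max_{k\le N}|S_k|\le\epsilon b$. By Donsker's theorem, this event has probability at least some $c_\epsilon>0$. Let $\tau$ be uniform on $\{0,\dots,N-1\}$, with $\tau,Z',Z''$ independent. Let $Z$ consist of the first $m$ terms of
$$Z''_1,\dots,Z''_\tau,\ Z'_1,Z'_2,\dots$$

Fix $k\le m$, and let $j$ be the block of $Z'$ containing the index $k$. Given $\tau$, the density of $Z_{1:k}$ is at most $c_\epsilon^{-1}e^{jh}\gamma_k$ and is supported on $\{S_k\ge-3\epsilon b\}$. By (1),
$$\log\big((2\pi e)^{k/2}\|p_k\|_\infty\big)\le jh+3\epsilon b+O_\epsilon(1).\tag{10}$$

Moreover,
$$\mathbb ES_k(Z)\le\epsilon b+\frac1N\sum_{\max(0,k-N)<i\le k}\mathbb E\,(S'_i+2\epsilon b).$$
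The summands are nonnegative, so we may extend the sum to all blocks that meet its range. There are $O_\epsilon(1)$ such blocks. Their total length is at most $(1+2\epsilon)N$, and their scales are at most $s_j+O_\epsilon(1)$. Hence
$$\mathbb ES_k(Z)\le\epsilon b+(1+2\epsilon)\big(s_j+3\epsilon b+O_\epsilon(1)\big)\le s_j+9\epsilon b+O_\epsilon(1).\tag{11}$$

*Step 3: normalization.* Divide $Z_i$ by $\sqrt{v_i}$, where $v_i=\mathbb EZ_i^2$. This multiplies $\|p_k\|_\infty$ by
$$\prod_{i\le k}v_i^{1/2}\le e^{\mathbb ES_k(Z)}.$$
Since $jh+s_j=b$, (10) and (11) bound the resulting deficit by $(1+12\epsilon)b+O_\epsilon(1)$. Let $m\to\infty$ and then $\epsilon\to0$. ∎

## Appendix C. Proof of Theorem 2

**Upper bound.** Take $Z$ with second moments at most one and deficit at most $\beta_m+1$. Randomize the signs of its coordinates and scale each up to unit variance. Neither operation increases the deficit. Apply Proposition 3 and (5).

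**Lower bound.** Let $\theta$ be admissible with $\rho=\rho(\theta)<\infty$. We turn it into a vector of small deficit.

Let $\theta'$ be $\theta$ conditioned on $|\theta_i|\le m\sigma_i$ for all $i$. This event has probability at least $1-1/m$. With $Z_i=\theta'_i/\sigma_i$, we get
$$|Z_i|\le m,\qquad \mathbb EZ_i^2\le1+2/m,\qquad Q_{\theta'}\le2\rho V.$$

Fix $k$ and put $\alpha=\sigma_k/m^2$. Let $l$ be the last index with $\sigma_l\ge m^{-5}\sigma_k$. Then $l-k\lesssim\nu(\sigma)\log m$, and the coordinates of $\theta'$ after the $l$th have norm at most $\alpha/m$. Hence $\theta'_{1:l}$ gives each ball of radius $\alpha$ probability at most $2\rho V((1+1/m)\alpha)$.

Let $W$ be independent and uniform on $\alpha\mathcal B_l$, and put $X_i=Z_i+W_i/\sigma_i$ for $i\le l$. By (3), the density of $X$ is $O(\sqrt m\,\rho\,(2\pi e)^{-l/2})$. Also $|X_i|\le2m^3$. Integrating out $l-k$ coordinates bounds the density of $X_{1:k}$ by a number
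$$M_k\lesssim\sqrt m\,\rho\,(4m^3)^{l-k}(2\pi e)^{-k/2}.$$

Let $U$ be independent and uniform on $[-1/m,1/m]^m$. For $i\le k$ we have $|X_i-Z_i|\le m^{-2}$. Thus the density of $(Z+U)_{1:k}$ at any point $y$ satisfies
$$(m/2)^k\,\mathbb P(\|Z_{1:k}-y\|_\infty\le1/m)\le(1+1/m)^kM_k\le eM_k.$$

The vector $Z+U$ does not depend on $k$, and its second moments are at most $1+3/m$. Dividing it by $\sqrt{1+3/m}$ increases the supremum of each prefix density by a factor at most $e^{3/2}$. Therefore
$$\beta_m\le\log\rho+O(\nu(\sigma)\log^2m).$$
The remaining assertions follow from Theorem 1. ∎

## Appendix D. Proof of Theorem 3

**(a)** Here $J_\lambda=S_m$ for every $\lambda$. The set used for the upper bound in Appendix A therefore serves all radii. Apply (5).

For (b) and (c), rescale so that all $\sigma_i^2$ lie in $[1,2]$. Define
$$F(\lambda)=\sum_i\min(\lambda,\sigma_i^2)\,\eta_i,\qquad1\le\lambda\le2.$$
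Then $J_\lambda=F(\lambda)/\lambda$ for $1\le\lambda\le\sigma_1^2$, and $J_\lambda=J_1$ for $\lambda<1$. To each interval $I=[\mu-d,\mu+d]\subset[1,2]$ attach
$$\xi_I=F(\mu)-\frac{F(\mu-d)+F(\mu+d)}2=\frac12\sum_i\big(d-|\sigma_i^2-\mu|\big)^+\eta_i.\tag{12}$$

**(b)** In the Faber–Schauder expansion, $F$ is the linear interpolant of $F(1)$ and $F(2)$ plus a sum over dyadic intervals $I$. The term for $I$ is $\xi_I$ times the unit-height hat function on $I$. By (12), the $\gamma$-variances of the $2^l$ coefficients at level $l$ sum to at most $m4^{-l}$.

Choose $b=2^L$ with $m^{1/5}\le b<2m^{1/5}$. Round $F(1)$ and $F(2)$ to the nearest integers. Round each level-$l$ coefficient to the nearest multiple of $b_l=b\,2^{-|l-L|/4}$. On a cell of $\mathbb R^m$ where all rounded values are fixed, every $J_\lambda$ oscillates by at most $1+\sum_lb_l\lesssim b$.

If $\mathbb E\xi^2=t^2$, the nearest integer $K$ to $\xi$ has $\mathbb E|K|\le\min(2t,4t^2)$. The geometric distribution maximizes entropy on the nonnegative integers for a given mean, so $K$ has entropy $O(\log(1+t))$. By concavity, the entropies of all the rounded values sum to
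$$H\lesssim\log m+\sum_{l\ge0}2^l\log\Big(1+\frac{\sqrt m\,2^{-3l/2}}{b_l}\Big)\le\log m+b\sum_{r\in\mathbb Z}2^r\log\big(1+2^{-3r/2+|r|/4}\big)\lesssim b.$$

By subadditivity of entropy and monotone convergence, the mean of $-\log\gamma(\text{cell containing }z)$ is at most $H$. Thus some cell has measure at least $e^{-H}$. Every cell is invariant under sign changes. Proposition 1 and (5) give (b).

**(c)** Let $\theta$ be admissible with $\rho=\rho(\theta)<\infty$, and put $Z_i=\theta_i/\sigma_i$. Fix $\lambda\in[1,2]$. Let $Y$ be an independent centered Gaussian vector with covariance $\operatorname{diag}((\sigma_i^2-\lambda)^+)$. Gaussian integration gives
$$\mathbb E\,e^{-\|\theta-Y\|^2/(2\lambda)}=e^{-R_\lambda-\alpha_\lambda^2/(2\lambda)}\,\mathbb E\,e^{-J_\lambda(Z)}.\tag{13}$$
The left side is at most $\int_0^\infty e^{-t}Q_\theta(\sqrt{2\lambda t})\,dt$.

The function $\mu\mapsto R_\mu+\alpha_\mu^2/(2\lambda)$ is minimized at $\mu=\lambda$, as one checks term by term. Put $t_0=\|\sigma\|^2/(2\lambda)\le m$. For $t\le t_0$, write $2\lambda t=\alpha_\mu^2$. Proposition 2 then bounds the integrand by
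$$O\big(\sqrt m\,\rho\,e^{-R_\lambda-\alpha_\lambda^2/(2\lambda)}\big).$$
The integral over $t>t_0$ is at most $e^{-t_0}$, which obeys the same bound by the case $\mu=\sigma_1^2$. Hence (13) gives $\mathbb Ee^{-J_\lambda(Z)}\lesssim m^{3/2}\rho$.

By Jensen's inequality, together with (1) and (4), there is $b=\log\rho+O(\log m)$ such that
$$\mathbb EJ_\lambda(Z)^-\le b\quad(1\le\lambda\le2),\qquad D(P_Z\|\gamma)\le b.$$
Admissibility gives $\mathbb EJ_\lambda(Z)\le0$. Thus $\mathbb E|J_\lambda(Z)|\le2b$, and $\mathbb E|\xi_I(Z)|\le8b$ for every $I$.

Let $n=\lfloor m^{4/5}\rfloor$. Take $\lfloor m/(2n)\rfloor$ consecutive intervals of length $2n/m$, starting at $1$. By (12), their coefficients are independent under $\gamma$, each distributed as
$$\frac1{2m}\sum_{|i|<n}(n-|i|)\,\eta_{n+i}.$$
By the central limit theorem, $\xi_I/m^{1/5}$ converges to $N(0,1/12)$. So there is $c_0>0$ such that, for large $m$, each event $\{|\xi_I|\le16c_0m^{1/5}\}$ has $\gamma$-probability at most $1/8$.

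If $b>c_0m^{1/5}$, we are done. Otherwise, Markov's inequality gives each of these events probability at least $1/2$ under $P_Z$. The law of its indicator then has relative entropy at least $\frac12\log8-\log2=\frac12\log2$. Data processing and superadditivity relative to a product measure give
$$b\ge D(P_Z\|\gamma)\ge\frac{\log2}{2}\Big\lfloor\frac m{2n}\Big\rfloor\gtrsim m^{1/5}.$$
In both cases $\log\rho\gtrsim m^{1/5}$ for large $m$. ∎

## References

[1] C. Qu, J. He, J. Li and X. Duan. Optimal unpredictable control for linear systems. arXiv:2508.14686, 2025.

[2] J. Li, J. He, Y. Li and X. Guan. Unpredictable trajectory design for mobile agents. *American Control Conference*, 2020.

[3] J. He, L. Cai and X. Guan. Preserving data-privacy with added noises: Optimal estimation and privacy analysis. *IEEE Trans. Inform. Theory*, 64, 2018.

[4] R. D. Foley, T. P. Hill and M. C. Spruill. A generalization of Lévy's concentration-variance inequality. *Probab. Theory Related Fields*, 86, 1990.

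[5] S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory*, 57, 2011.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[7] V. Kostina and S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Trans. Inform. Theory*, 58, 2012.

[8] W. H. R. Equitz and T. M. Cover. Successive refinement of information. *IEEE Trans. Inform. Theory*, 37, 1991.

[9] P. L. Ferrari and H. Spohn. Constrained Brownian motion: Fluctuations away from circular and parabolic barriers. *Ann. Probab.*, 33, 2005.

[10] D. Ioffe, S. Shlosman and Y. Velenik. An invariance principle to Ferrari–Spohn diffusions. *Comm. Math. Phys.*, 336, 2015.

[11] M. Fang and O. Zeitouni. Consistent minimal displacement of branching random walks. *Electron. Commun. Probab.*, 15, 2010.

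[12] B. Mallein. Maximal displacement of a branching random walk in time-inhomogeneous environment. *Stochastic Process. Appl.*, 125, 2015.

[13] D. Khoshnevisan and Z. Shi. Chung's law for integrated Brownian motion. *Trans. Amer. Math. Soc.*, 350, 1998.

[14] S. Dereich, F. Fehringer, A. Matoussi and M. Scheutzow. On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. *J. Theoret. Probab.*, 16, 2003.

[15] O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
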